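\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Circ}{\mathcal{C}_{\Gamma_s}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\p}{\partial}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\divg}{div}

\title{A short proof of the local feedback stabilization of a two-dimensional soap bubble at low Reynolds number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two Stokes fluids of equal viscosity fill a bounded planar domain, and are separated by a closed curve with surface tension. A theorem of Court states that, for small data, a feedback force on the curve drives it to a circle of the same area at any prescribed exponential rate, up to translations. The force is the sum of an explicit term and a term of finite rank. We give a short proof, based on one kernel estimate and one Lyapunov functional. The finite-rank term becomes explicit too: it is a restoring force on the first $N$ Fourier modes, where $N$ depends on the rate and on the target. The original statement needs two corrections. The decay estimate must include the volume force, and the target parameterization must be of class $H^{5/2}$, with a tangent nowhere orthogonal to that of the reference circle. We show that both corrections are necessary.
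\end{abstract}

\tableofcontents

\section{Introduction}

Surface tension makes a nearly circular bubble relax to a circle, at a rate set by the fluid and the container. Court~\cite{Court} designed a feedback force on the interface that makes this rate as large as one wishes. The purpose of this paper is to prove his theorem by a direct argument, which needs no control theory and no change of variables in the fluid.

\subsection{The model}

Let $\Omega\subset\R^2$ be a bounded Lipschitz domain, and let $\Gamma_s\subset\Omega$ be a reference circle, with radius $r$ and unit tangent $\tau_s$. By a \emph{deformation} we mean an orientation-preserving embedding $X\in\HH^2(\Gamma_s)$ whose image encloses a region with closure in $\Omega$. It is \emph{admissible} if this region has area $\pi r^2$. The admissible deformations whose image is a circle form the set $\Circ$ of \emph{targets}.

At time $t$ the bubble is $\Gamma(t)=X(\Gamma_s,t)$, with interior $\Omega^-(t)$, exterior $\Omega^+(t)$ in $\Omega$, outward normal $n$ and curvature $\kappa$ (negative for a circle). The equations are
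\begin{equation}\label{sys}
\begin{aligned}
-\divg\sigma(u^\pm,p^\pm)=f,\qquad \divg u^\pm&=0 &&\text{in }\Omega^\pm(t),\\
u^+&=0&&\text{on }\p\Omega,\\
u^\pm=\p_tX\circ X^{-1},\qquad -[\sigma(u,p)]n&=\mu\kappa n+g&&\text{on }\Gamma(t),\\
X(\cdot,0)&=X_0&&\text{on }\Gamma_s.
\end{aligned}
\end{equation}
Here $\sigma(u,p)=\nu(\nabla u+\nabla u^T)-p\,\mathrm I$ and $[\varphi]=\varphi^+-\varphi^-$. The constants $\nu,\mu>0$ are the viscosity, common to both fluids as in~\cite{Court}, and the surface tension. The volume force $f$ is given and $g$ is the control.

For the stability of the uncontrolled bubble, see Simonett and Wilke~\cite{SW} in bounded domains and Choi~\cite{Choi} in the plane. Matioc and Prokert~\cite{MP} solve the problem for graphs by hydrodynamic potentials. Once a tangential stiffness is added, \eqref{sys} resembles the Peskin problem of an immersed elastic string, studied by Lin and Tong~\cite{LT} and by Mori, Rodenberg and Spirn~\cite{MRS}.

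\subsection{Main result}

Let $\theta$ be the polar angle on $\Gamma_s$, let $\mathfrak g=|\p_\theta X|^2$ be the metric of $\Gamma(t)$, and let $P_N$ be the projection on the Fourier modes $1\le|k|\le N$. Given a target $X_c$, a \emph{solution} is a family of deformations such that $X-X_c\in L^2(0,T;\HH^{5/2}(\Gamma_s))\cap H^1(0,T;\HH^{3/2}(\Gamma_s))$ for all finite $T$, and such that~\eqref{sys} holds for almost every $t$, with the Stokes problem in its usual weak form~\eqref{weak}.

\begin{theorem}\label{th}
Let $a>0$ and $\lambda>0$, and let $X_c\in\Circ$ satisfy
\begin{equation}\label{H}\tag{H}
X_c\in\HH^{5/2}(\Gamma_s),\qquad \tau_s\cdot\nabla_{\Gamma_s}X_c\neq0\ \text{ everywhere on }\Gamma_s.
\end{equation}
Fix an integer $N$ satisfying~\eqref{N}, and define an operator of rank $4N$ by $\mathcal K_\lambda\nabla_{\Gamma_s}Z=-r^{-1}N^2P_NZ$. There exist $\delta_0,C>0$ such that, if $X_0$ is admissible and
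\[
\delta:=\|X_0-X_c\|_{\HH^2(\Gamma_s)}+\|e^{\lambda t}f\|_{L^2(0,\infty;\LL^2(\Omega))}\le\delta_0,
\]
then system~\eqref{sys} with
\begin{equation}\label{g}
g=\Big(r(\det\mathfrak g)^{-1/2}\Big(a\divg_{\Gamma_s}\big((\tau_s\otimes\tau_s)\nabla_{\Gamma_s}(X-X_c)\big)+\mathcal K_\lambda\nabla_{\Gamma_s}(X-X_c)\Big)\Big)\circ X^{-1}
\end{equation}
has a unique solution, and
\begin{equation}\label{decay}
\|e^{\lambda t}(X-X_c)\|_{L^2(0,\infty;\HH^{5/2}(\Gamma_s)/\R^2)\cap H^1(0,\infty;\HH^{3/2}(\Gamma_s)/\R^2)}\le C\delta.
\end{equation}
\end{theorem}

This is~\cite[Theorem~1.1]{Court}, where the gain $a$ equals $1$ in the statement and $\mu$ in the proof, and where admissibility is a standing assumption. Three points of comparison should be made.
\begin{itemize}
\item The estimate printed in~\cite{Court} omits $f$ from its right-hand side. It coincides with~\eqref{decay} when $f=0$, and is false in general (section~\ref{sec-comments}).

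\item Condition~\eqref{H} does not appear in~\cite{Court}, where the proof is written for $X_c=\Id$. It holds for $\Id$ and for translations. It excludes exactly the targets for which the conclusion is false, whatever the finite-rank operator (Proposition~\ref{prop-nec}). Even these can be reached after relabeling the particles: take $X_c(\Gamma_s)$ as the reference circle, and apply the theorem to $X\circ X_c^{-1}$ with target $\Id$.

\item For $X_c=\Id$ and $a\in\{1,\mu\}$, our operator depends only on $\lambda$, $\nu$, $\mu$ and the circle $\Gamma_s\subset\Omega$, as in~\cite{Court}. In general it depends on the chosen target through the two constants $\alpha,\beta$ in~\eqref{N}. One operator serves all translations that keep a given distance from $\p\Omega$. We do not claim that one operator serves all targets.
\end{itemize}
We know of no other proof of Court's theorem. His later paper~\cite{Court2} concerns the approximate controllability of a related linear system.

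\subsection{Method}

The proof in~\cite{Court} extends $X$ to the fluid domains and transforms the Stokes equations. It then goes through an inf-sup condition, an analytic semigroup with compact resolvent, a lifting of the data, approximate controllability and a Riccati equation. We keep from it the tangential feedback, the use of a Neumann-to-Dirichlet operator, and a final fixed point in weighted spaces. The other steps are replaced by three observations.

First, the Neumann-to-Dirichlet operator of the \emph{moving} curve is a fixed Fourier multiplier plus an integral operator, whose kernel is a smooth function of $X$ and of its divided difference. For $X\in H^2$ this divided difference belongs to $H^{3/2}$ of the two-torus, which is an algebra. This gives at once all the estimates on the moving geometry. The splitting is the small scale decomposition of~\cite{HLS}, as used in~\cite{MRS}, and the bound on the divided difference is a Sobolev version of Douglas's formula~\cite{Douglas}. The smooth dependence of layer potentials on the curve is well known in other function spaces; see~\cite{DLM}.

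Second, a stiff restoring force on the low modes makes the energy dominate a large multiple of the squared $H^{1/2}$ norm of the displacement. By the Cauchy--Schwarz inequality in the fluid, the dissipation then dominates a large multiple of the energy. We borrow this type of feedback from Azouani and Titi~\cite{AT} and Xiang~\cite{Xiang}. Lyapunov functionals with a heavily weighted low-order part appear in~\cite{CT,Xiang}.

Third, no force can change the enclosed area. We therefore add to the equation a term that damps the area defect and vanishes on the actual solution. This is Baumgarte's device for constraints~\cite{Baumgarte}.

Section~\ref{sec-prelim} lists the textbook results that we use, and section~\ref{sec-red} reduces~\eqref{sys} to an equation on the circle. The linear estimate is proved in section~\ref{sec-lin}, and the proof of Theorem~\ref{th} ends in section~\ref{sec-nonlin}. Section~\ref{sec-comments} and the Appendix only serve to show that the assumptions are necessary.

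\section{Functional setting and preliminaries}\label{sec-prelim}

\subsection{Function spaces and notation}

We identify $\R^2$ with $\mathbb C$, and $\Gamma_s$ with $\T=\R/2\pi\mathbb Z$. A prime denotes $\p_\theta=r\nabla_{\Gamma_s}$. We write $\HH^m=H^m(\T;\R^2)$, with norm $\|\cdot\|_m$, and $\langle Y,Z\rangle=\int_\T Y\cdot Z\,\dd\theta$, where the dot is the real scalar product. Let $\Lambda^m$ be the Fourier multiplier equal to $|k|^m$ for $k\ne0$ and to $0$ for $k=0$. Then $|Z|_m:=\|\Lambda^mZ\|_0$ is a norm on $\HH^m/\R^2$.

For $0<T\le\infty$ and $m\in\{1/2,3/2\}$, the spaces $\GG_m$ and $\ZZ_m$ are defined by the norms
\[
\|h\|_{\GG_m}=\|e^{\lambda t}h\|_{L^2(0,T;\HH^m)},\qquad
\|Z\|_{\ZZ_m}=\|Z\|_{L^\infty(0,T;\HH^{m+1/2})}+\|Z'\|_{\GG_m}+\|\p_tZ\|_{\GG_m}.
\]
Elements of $\ZZ_{3/2}$ are continuous in time with values in $\HH^2$. For $T=\infty$, the norm $\|X-X_c\|_{\ZZ_{3/2}}$ controls the left-hand side of~\eqref{decay}. Finally, $\VV=\{v\in\HH^1_0(\Omega):\divg v=0\}$. Constants $c,C>0$ may depend on $\Omega$, $X_c$, $\nu$, $\mu$, $a$, $\lambda$ and $N$, but not on $T$, $X_0$ or $f$.

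\subsection{Four classical results}

\paragraph{(A) Products and compositions \cite[Chapters 4 and 5]{RS}.}
Let $m>d/2$ and $0\le j\le m$. Multiplication is bounded from $H^m(\T^d)\times H^j(\T^d)$ to $H^j(\T^d)$. Consider a bounded convex subset of $H^m(\T^d)$ whose elements take their values in a fixed compact set, and a function $\Psi$ that is smooth near this compact set. Then $\Psi(U)$ is bounded in $H^m$ as $U$ ranges over the subset. By Taylor's formula it follows that, on the subset,
\[
\|\Psi(U)-\Psi(\tilde U)\|_{H^j}\le C\|U-\tilde U\|_{H^j},\qquad
\|\Psi(U)-\Psi(\tilde U)-D\Psi(\tilde U)(U-\tilde U)\|_{H^m}\le C\|U-\tilde U\|_{H^m}^2.
\]

\paragraph{(B) Interior regularity for the Stokes system \cite[Chapter IV]{Galdi}.}
For $f\in\LL^2(\Omega)$, let $w\in\VV$ solve $\nu\int_\Omega\nabla w:\nabla v=\int_\Omega f\cdot v$ for all $v\in\VV$. Then $\|w\|_{\HH^2(\omega)}\le C_\omega\|f\|_{\LL^2(\Omega)}$ for $\omega\Subset\Omega$. The Green tensor of this problem is
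\[
G(x,y)=\frac1{4\pi\nu}\Big(-\log|x-y|\,\mathrm I+\frac{(x-y)\otimes(x-y)}{|x-y|^2}\Big)+G_0(x,y),\qquad G_0\in C^\infty(\Omega\times\Omega).
\]
(Indeed, $G_0(\cdot,y)$ solves the homogeneous Stokes system with boundary data that are smooth in $y$.)

\paragraph{(C) Divergence-free extension \cite[Chapter I, Lemma 2.2]{GR}.}
In a bounded Lipschitz domain, every boundary datum in $\HH^{1/2}$ with zero total flux is the trace of a divergence-free field, whose $\HH^1$ norm is at most a constant times the norm of the datum.

\paragraph{(D) Lions' theorem \cite[Theorem 10.9]{Brezis}.}
We need the following case, in which all spaces are taken modulo $\R^2$. Let $L:\HH^{5/2}\to\HH^{3/2}$ be bounded, with $\langle\Lambda^{3/2}LW,\Lambda^{5/2}W\rangle\ge c|W|_{5/2}^2-C|W|_2^2$. For $T<\infty$, $W(0)\in\HH^2$ and $h\in L^2(0,T;\HH^{3/2})$, the equation $\p_tW+LW=h$ has a unique solution in $L^2(0,T;\HH^{5/2})\cap H^1(0,T;\HH^{3/2})$. In this space, $\frac12\frac{\dd}{\dd t}|W|_2^2=\langle\Lambda^{3/2}\p_tW,\Lambda^{5/2}W\rangle$.

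\section{Reduction to the interface}\label{sec-red}

This section does not use~\eqref{H}.

\subsection{The Neumann-to-Dirichlet operator of a moving curve}

Fix an open disc $\omega\Subset\Omega$ that contains the target circle and has the same center $x_c$. Let $\mathcal U$ be the closed ball of $\HH^2$ with center $X_c$ and a small radius $\rho_0\le1$. Its elements are $C^1$-close to $X_c$. Hence they are uniformly bi-Lipschitz deformations, whose images are uniformly Lipschitz radial graphs in a fixed compact subset of $\omega$. The trace theorem therefore gives
\begin{equation}\label{trace}
\|v\circ X\|_{1/2}\le C\|v\|_{\HH^1(\omega)},\qquad X\in\mathcal U.
\end{equation}
For $X\in\mathcal U$ and $F\in\HH^{-1/2}$, the Riesz theorem defines $u_F\in\VV$, and then $S_XF$, by
\begin{equation}\label{S}
\nu\int_\Omega\nabla u_F:\nabla v=\langle F,v\circ X\rangle\quad\text{for all }v\in\VV,\qquad S_XF:=u_F\circ X.
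\end{equation}

\begin{lemma}\label{lem-kernel}
Write $S_X=\frac1{4\nu}\Lambda^{-1}+R_X$. For $X,\tilde X\in\mathcal U$ and $m,j\ge0$ with $m+j\le3/2$,
\[
\|R_XF\|_m\le C\|F\|_{-j},\qquad \|(R_X-R_{\tilde X})F\|_m\le C\|X-\tilde X\|_{m+j+1/2}\|F\|_{-j}.
\]
In particular, $S_X:\HH^{m-1}\to\HH^m$ is uniformly bounded for $m\in\{1/2,3/2\}$.
\end{lemma}

\begin{proof}
For $(\theta,\eta)\in\T^2$ put $z=e^{i\theta}$, $\zeta=e^{i\eta}$ and
\[
Q_X=\frac{X(\theta)-X(\eta)}{z-\zeta}.
\]
If $X=e^{ik\theta}$, then $\pm Q_X$ is a sum of $|k|$ distinct monomials $z^{k_1}\zeta^{k_2}$ with $k_1+k_2=k-1$ and $|k_1|,|k_2|\le|k|$. Different values of $k$ give different monomials, so Parseval's identity yields
\begin{equation}\label{Q}
\|Q_X\|_{H^l(\T^2)}\le C|X|_{l+1/2},\qquad 0\le l\le3/2,\quad X\in\HH^2.
\end{equation}
Moreover $|Q_X|\ge c$ for $X\in\mathcal U$.

By density we may take $F$ smooth, and then $S_XF(\theta)=\int_\T G(X(\theta),X(\eta))F(\eta)\,\dd\eta$. In complex notation, $|x|^{-2}(x\otimes x)F=\frac12(F+x\bar F/\bar x)$. Since $(z-\zeta)/(\bar z-\bar\zeta)=-z\zeta$, the integrand equals
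\[
-\frac{\log|z-\zeta|}{4\pi\nu}F+\frac1{4\pi\nu}\Big(\big(\tfrac12-\log|Q_X|\big)F-\frac{z\zeta Q_X}{2\,\overline{Q_X}}\bar F\Big)+G_0(X(\theta),X(\eta))F.
\]
The first term gives $\frac1{4\nu}\Lambda^{-1}F$, because $-\log|z-\zeta|=\sum_{k\ge1}k^{-1}\cos k(\theta-\eta)$. So the kernel of $R_X$ is a smooth function $\Psi$ of $U_X=(z,\zeta,Q_X,X(\theta),X(\eta))$. The map $X\mapsto U_X$ is affine, and by~\eqref{Q} it sends $\mathcal U$ to a bounded subset of $H^{3/2}(\T^2)$. Thus (A) and~\eqref{Q} give
\[
\|\Psi(U_X)\|_{H^{3/2}(\T^2)}\le C,\qquad\|\Psi(U_X)-\Psi(U_{\tilde X})\|_{H^{m+j}(\T^2)}\le C\|X-\tilde X\|_{m+j+1/2}.
\]
Finally, the $H^{m+j}(\T^2)$ norm of a kernel controls the norm of its operator from $\HH^{-j}$ to $\HH^m$, by the Cauchy--Schwarz inequality on Fourier coefficients.
\end{proof}

\subsection{System transformation}

Put $Z=X-X_c$ and $\Phi(x)=x/|x|$. The weak form of the Stokes problem in~\eqref{sys} is: $u\in\VV$ and
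\begin{equation}\label{weak}
\nu\int_\Omega\nabla u:\nabla v=\int_\Omega f\cdot v+\langle F,v\circ X\rangle\quad\text{for all }v\in\VV,\qquad F=|X'|\,(\mu\kappa n+g)\circ X.
\end{equation}
The pressure is recovered from it as usual. Hence $u=u_F+w$, with $w$ as in (B). As long as $X\in\mathcal U$, the closed-loop system is therefore equivalent to
\begin{equation}\label{contour}
\p_tZ=S_XF+w\circ X,\qquad F=\mu\,\Phi(X')'+\frac ar\big((\tau_s\otimes\tau_s)Z'\big)'-N^2P_NZ.
\end{equation}
The vector $-iX'/|X'|$ is the outward normal, so the divergence theorem gives
\begin{equation}\label{flux}
\langle iX',v\circ X\rangle=0\quad\text{for all }v\in\VV,\qquad\text{and hence}\qquad S_X(iX')=0.
\end{equation}
Let $n_c=(X_c-x_c)/r$, so that $\Phi(X_c')=in_c$ and $D\Phi(X_c')=n_c\otimes n_c/|X_c'|$. Define
\begin{gather*}
q(Z)=\Phi(X')-\Phi(X_c')-D\Phi(X_c')Z',\qquad A=\frac{\mu}{|X_c'|}\,n_c\otimes n_c+\frac ar\,\tau_s\otimes\tau_s,\\
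BZ=-(AZ')'+\frac\mu r\,iZ'+N^2P_NZ,\qquad L=S_{X_c}B.
\end{gather*}
The operator $B$ is symmetric and vanishes on constants. Since $\Phi(X_c')'=i(X'-Z')/r$, we have
\[
F=\frac\mu r\,iX'-BZ+\mu\,q(Z)'.
\]
The first term, which is the Laplace pressure, drops out of~\eqref{contour} by~\eqref{flux}.

Next consider the symmetric form $b(Y,Z)=\langle iY,Z'\rangle/(2\pi r^2)$, which satisfies $|b(Y,Z)|\le C|Y|_1|Z|_1$. A deformation $X$ encloses the area $\pi r^2b(X,X)$. We set
\[
\ell(Z)=b(X_c,Z),\qquad \mathcal D(Z)=\tfrac12\big(b(X,X)-1\big)=\ell(Z)+\tfrac12b(Z,Z).
\]
By~\eqref{flux}, $b(X,v\circ X)=0$ for $v\in\VV$. In particular $\ell\circ L=0$, while $\ell(X_c)=1$. Subtracting $(\lambda+1)\mathcal D(Z)X_c$ from the right-hand side of the evolution equation~\eqref{contour}, we obtain
\begin{equation}\label{mod}
\p_tZ+LZ+(\lambda+1)\ell(Z)X_c=\RR(Z),
\end{equation}
where
\[
\RR(Z)=-(R_X-R_{X_c})BZ+\mu S_Xq(Z)'-\tfrac{\lambda+1}2\,b(Z,Z)X_c+w\circ X.
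\]
\emph{For admissible $X_0$, equations~\eqref{contour} and~\eqref{mod} have the same solutions with $X\in\mathcal U$.} Indeed, $\frac{\dd}{\dd t}\mathcal D(Z)=b(X,\p_tZ)$ equals $0$ along~\eqref{contour}, and equals $-(\lambda+1)b(X,X_c)\mathcal D(Z)$ along~\eqref{mod}. In both cases $\mathcal D(Z)$ vanishes at $t=0$, and hence for all $t$.

\section{Feedback operator for the linear system}\label{sec-lin}

From now on we assume~\eqref{H}. Its first part gives $A\in H^{3/2}$, so that $\|BZ\|_{m-1}\le C|Z|_{m+1}$ for $0\le m\le3/2$. Its second part says that $n_c$ and $\tau_s$ are never parallel, so that
\[
A\ge2\alpha\,\mathrm I\qquad\text{for some }\alpha\in(0,1].
\]

\subsection{Choice of the feedback}

Let $Z\in\HH^{1/2}$ have zero mean and satisfy $\ell(Z)=0$. The latter means that $Z\circ X_c^{-1}$ has zero flux. Apply (C) inside the target circle, and in the annulus between this circle and $\p\omega$ with datum $0$ on $\p\omega$. After extension by zero we get $v\in\VV$ with
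\begin{equation}\label{ext}
v\circ X_c=Z,\qquad\|\nabla v\|_{L^2(\Omega)}^2\le\beta|Z|_{1/2}^2.
\end{equation}
The constant $\beta$ depends only on $r$, the radius of $\omega$ and the bi-Lipschitz constants of $X_c$. Our condition on $N$ is
\begin{equation}\label{N}
\alpha N\ge\mu/r+(\lambda+1)\nu\beta.
\end{equation}

\begin{lemma}\label{lem-gap}
If $Z\in\HH^2$ and $\ell(Z)=0$, then $\langle BZ,Z\rangle\ge\alpha|Z|_1^2$ and $\langle BZ,LZ\rangle\ge(\lambda+1)\langle BZ,Z\rangle$.
\end{lemma}

\begin{proof}
We may assume that $Z$ has zero mean. We have $|\langle iZ',Z\rangle|\le|Z|_{1/2}^2$, and $\alpha k^2+N^2\mathbf 1_{|k|\le N}\ge\alpha N|k|$ for all $k$. So~\eqref{N} gives
\[
\langle BZ,Z\rangle\ge\alpha|Z|_1^2+(\lambda+1)\nu\beta|Z|_{1/2}^2.
\]
Let $u$ solve~\eqref{S} with $X=X_c$ and $F=BZ$. Testing with $u$ gives $\nu\|\nabla u\|_{L^2}^2=\langle BZ,LZ\rangle$. Testing with the field $v$ of~\eqref{ext} then gives
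\[
\langle BZ,Z\rangle^2=\Big(\nu\int_\Omega\nabla u:\nabla v\Big)^2\le\langle BZ,LZ\rangle\,\nu\beta|Z|_{1/2}^2\le\frac{\langle BZ,LZ\rangle\langle BZ,Z\rangle}{\lambda+1}.\qedhere
\]
\end{proof}

\subsection{The non-homogeneous system}

Higher derivatives are controlled by a G\aa rding inequality.

\begin{lemma}\label{lem-garding}
There exist $c,C_0>0$ such that, for $m\in\{1/2,3/2\}$ and $Z\in\HH^{m+1}$,
\[
\langle\Lambda^mLZ,\Lambda^{m+1}Z\rangle\ge c|Z|_{m+1}^2+\lambda|Z|_{m+1/2}^2-C_0|Z|_1^2.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem-kernel} with $j=3/2-m$, we have $\|LZ+\frac1{4\nu}\Lambda^{-1}(AZ')'\|_m\le C|Z|_{m+1/2}$. The commutator $[\Lambda^m,A]:\HH^m\to\HH^0$ is compact. When $A$ is a trigonometric polynomial this follows from $|k+l|^m-|k|^m=o(|k|^m)$ for fixed $l$, and the general case follows by density, since the commutator has norm at most $C\|A\|_{H^{3/2}}$. Therefore
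\begin{equation}\label{principal}
\Lambda^{m-1}(LZ)'=\tfrac1{4\nu}A\Lambda^mZ'+JZ,\qquad J:\HH^{m+1}/\R^2\to\HH^0\ \text{ compact}.
\end{equation}
Pairing with $\Lambda^mZ'$, we get
\[
\langle\Lambda^mLZ,\Lambda^{m+1}Z\rangle\ge\tfrac\alpha{2\nu}|Z|_{m+1}^2-\|JZ\|_0|Z|_{m+1}.
\]
By compactness, $\|JZ\|_0+|Z|_{m+1/2}\le\epsilon|Z|_{m+1}+C_\epsilon|Z|_1$ for every $\epsilon>0$. Young's inequality concludes the proof.
\end{proof}

\begin{proposition}\label{prop-lin}
For $0<T\le\infty$, $Z_0\in\HH^2$ and $h\in\GG_{3/2}$, the problem
\begin{equation}\label{lin}
\p_tZ+LZ+(\lambda+1)\ell(Z)X_c=h,\qquad Z(0)=Z_0,
\end{equation}
has a unique solution in $\ZZ_{3/2}$. For $m=1/2$ and $m=3/2$ it satisfies
\begin{equation}\label{linest}
\|Z\|_{\ZZ_m}\le C\big(\|Z_0\|_{m+1/2}+\|h\|_{\GG_m}\big).
\end{equation}
\end{proposition}

\begin{proof}
Write $Z=yX_c+W$ with $y=\ell(Z)$. Since $\ell\circ L=0$ and $\ell(X_c)=1$, the problem splits into
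\[
\dot y+(\lambda+1)y=\ell(h),\qquad \p_tW+LW=\tilde h:=h-\ell(h)X_c-yLX_c,
\]
and the second equation preserves the condition $\ell(W)=0$. Solving the first one, and using $X_c\in\HH^{5/2}$, we bound $\|yX_c\|_{\ZZ_m}$ and $\|\tilde h\|_{\GG_m}$ by the right-hand side of~\eqref{linest}. By (D) and Lemma~\ref{lem-garding}, the second one has a unique solution modulo constants on every finite interval. As $L$ vanishes on constants, the mean of $W$ is then found by integration in time.

Consider the functional
\[
\mathcal E=|W|_{m+1/2}^2+\frac{C_0}\alpha\langle BW,W\rangle,
\]
which is equivalent to $|W|_{m+1/2}^2$. Lemmas~\ref{lem-gap} and~\ref{lem-garding} give
\[
\tfrac12\dot{\mathcal E}+\lambda\mathcal E+c|W|_{m+1}^2\le\langle\Lambda^m\tilde h,\Lambda^{m+1}W\rangle+\frac{C_0}\alpha\langle\tilde h,BW\rangle\le C\|\tilde h\|_m|W|_{m+1}.
\]
Use Young's inequality, multiply by $e^{2\lambda t}$ and integrate. This bounds $\sup_t|W|_{m+1/2}$ and $\|W'\|_{\GG_m}$ as required. The equation then bounds $\|\p_tW\|_{\GG_m}$. Since $\lambda>0$, this in turn bounds the mean of $W$, uniformly in time.
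\end{proof}

\section{Feedback stabilization of the nonlinear system}\label{sec-nonlin}

Since $f$ is only square integrable, we lose a derivative when estimating differences of $w\circ X$. Following Kato's classical scheme~\cite{Kato}, we bound the iteration in a strong norm and contract in a weak one.

\begin{lemma}\label{lem-rem}
Let $Z,\tilde Z\in\HH^{5/2}$ with $\|Z\|_2,\|\tilde Z\|_2\le\rho\le\rho_0$, and let $Y=Z-\tilde Z$. Then, with $C$ independent of $\rho$,
\begin{align}
\|\RR(Z)\|_{3/2}&\le C\big(\rho|Z|_{5/2}+\|f\|_{\LL^2(\Omega)}\big),\label{high}\\
\|\RR(Z)-\RR(\tilde Z)\|_{1/2}&\le C\rho|Y|_{3/2}+C\big(|Z|_{5/2}+\|f\|_{\LL^2(\Omega)}\big)\|Y\|_1.\label{low}
\end{align}
\end{lemma}

\begin{proof}
Put $\tilde X=X_c+\tilde Z$ and $X^\gamma=\tilde X+\gamma Y\in\mathcal U$ for $0\le\gamma\le1$. We have
\begin{align*}
q(Z)'&=\big\{D\Phi(X')-D\Phi(X_c')\big\}Z''+\big\{D\Phi(X')-D\Phi(X_c')-D^2\Phi(X_c')Z'\big\}X_c'',\\
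q(Z)-q(\tilde Z)&=\int_0^1\big\{D\Phi((X^\gamma)')-D\Phi(X_c')\big\}Y'\,\dd\gamma.
\end{align*}
By (A), the three braces have $H^1$ norms at most $C\rho$, $C\rho|Z|_2$ and $C\rho$. The product rule $H^1\cdot H^{1/2}\subset H^{1/2}$ gives
\[
\|q(Z)'\|_{1/2}\le C\rho|Z|_{5/2},\qquad\|q(Z)-q(\tilde Z)\|_{1/2}\le C\rho|Y|_{3/2}.
\]
Together with $\|BZ\|_0\le C|Z|_{5/2}$ and Lemma~\ref{lem-kernel}, this bounds the first two terms of $\RR(Z)$ as in~\eqref{high}. Their contribution to $\RR(Z)-\RR(\tilde Z)$ is
\[
(R_X-R_{\tilde X})\big(\mu q(Z)'-BZ\big)-(R_{\tilde X}-R_{X_c})BY+\mu S_{\tilde X}\big(q(Z)-q(\tilde Z)\big)'.
\]
Apply Lemma~\ref{lem-kernel} with $m=1/2$, taking $j=0$ for the first term and $j=1/2$ for the others. The resulting bound in $\HH^{1/2}$ is $C|Z|_{5/2}\|Y\|_1+C\rho|Y|_{3/2}$.

For the third term of $\RR$, use $|b(Z,Z)|\le C\rho|Z|_1$ and $|b(Z,Z)-b(\tilde Z,\tilde Z)|\le C\rho|Y|_1$. For the last one, write (first for smooth $w$, then by density)
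\[
(w\circ X)'=(\nabla w\circ X)X',\qquad w\circ X-w\circ\tilde X=\int_0^1(\nabla w\circ X^\gamma)Y\,\dd\gamma.
\]
By~\eqref{trace}, (B) and the same product rule, $\|w\circ X\|_{3/2}\le C\|f\|_{\LL^2(\Omega)}$ and $\|w\circ X-w\circ\tilde X\|_{1/2}\le C\|f\|_{\LL^2(\Omega)}\|Y\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th}]
Take $T=\infty$ and $\rho\le\rho_0$. The ball $\mathcal B_\rho=\{\|Z\|_{\ZZ_{3/2}}\le\rho\}$ is complete for the distance of $\ZZ_{1/2}$, by weak lower semicontinuity of the norms. For $Z\in\mathcal B_\rho$, let $\mathcal N(Z)$ solve~\eqref{lin} with $h=\RR(Z)$ and $Z_0=X_0-X_c$. Proposition~\ref{prop-lin} and Lemma~\ref{lem-rem} give a constant $C_1\ge1$, independent of $\rho$, such that
\begin{align}
\|\mathcal N(Z)\|_{\ZZ_{3/2}}&\le C_1\big(\delta+\rho\|Z\|_{\ZZ_{3/2}}\big),\label{self}\\
\|\mathcal N(Z)-\mathcal N(\tilde Z)\|_{\ZZ_{1/2}}&\le C_1(\rho+\delta)\|Z-\tilde Z\|_{\ZZ_{1/2}}.\label{contr}
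\end{align}
Choose $\rho=\min\{\rho_0,1/(4C_1)\}$ and $\delta_0=\rho/(4C_1)$. Then $\mathcal N$ maps $\mathcal B_\rho$ into $\mathcal B_{\rho/2}$ and is a contraction. Its fixed point $Z$ solves~\eqref{mod}, and hence~\eqref{contour}. By~\eqref{self} it satisfies $\|Z\|_{\ZZ_{3/2}}\le2C_1\delta$, which proves~\eqref{decay}.

Let $X_c+\tilde Z$ be any solution with the same data, and let $[0,T]$ be a finite interval on which $\|\tilde Z\|_2\le\rho$. There $\tilde Z$ solves~\eqref{mod}. Estimate~\eqref{contr} holds on $[0,T]$, since~\eqref{low} requires no other bound on $\tilde Z$. So $\tilde Z=Z$ on $[0,T]$, and $\|\tilde Z\|_2\le\rho/2$ there. By continuity $\|\tilde Z\|_2$ never reaches $\rho$, and $\tilde Z=Z$ for all times.
\end{proof}

\section{Comments on the assumptions}\label{sec-comments}

The proof is complete. We now explain why the theorem is stated as it is.
\begin{itemize}
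\item \emph{The area.} The defect $\mathcal D(Z)$ is constant in time, and~\eqref{decay} forces it to tend to $0$. So $X_0$ has to be admissible.

\item \emph{The volume force.} Take $X_0=X_c$ and $f=-\epsilon\nu e^{-2\lambda t}\Delta v$, where $\epsilon>0$ and $v\in\VV$ is smooth, compactly supported and not constant on the target circle. If $f$ could be dropped from the right-hand side of~\eqref{decay}, then $Z(t)$ would be independent of $\theta$. We would have $g=0$ and $F=\frac\mu riX'$, so that $\p_tZ=\epsilon e^{-2\lambda t}v\circ(X_c+Z)$. For small $t$ this depends on $\theta$, which is a contradiction.

\item \emph{The target.} Condition~\eqref{H} is necessary, for all feedback operators of the class considered in~\cite[Theorem~5.1]{Court}. For example, the conclusion fails when $X_c$ is the rotation of $\Gamma_s$ by a right angle. The precise statement follows, and is proved in the Appendix.
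\end{itemize}

\begin{proposition}\label{prop-nec}
Let $X_c\in\Circ$ and $a,\lambda>0$, and let $\mathcal K_\lambda:\HH^{3/2}\to\HH^{1/2}$ be any bounded operator of finite rank. Suppose that for $f=0$ and every admissible $X_0$ close enough to $X_c$ in $\HH^2$, system~\eqref{sys}--\eqref{g} has a solution satisfying~\eqref{decay}, with $C$ independent of $X_0$. Then~\eqref{H} holds.
\end{proposition}

\appendix
\section{Appendix: proof of Proposition~\ref{prop-nec}}

In~\eqref{contour} and in the definition of $B$, replace $N^2P_NZ$ by $-\mathcal K_\lambda Z'$.

\paragraph{Step 1: regularity.}
Let $X_0$ be $X_c$ rotated about $x_c$ by a small nonzero angle, and put $\tau=\Phi(X')$ and $\tau_c=\Phi(X_c')=in_c\in\HH^2$. For small $t$, by continuity, $X\in\mathcal U$ and $i\tau\cdot\tau_c$ vanishes nowhere. Fix such a time at which~\eqref{contour} holds with $Z\in\HH^{5/2}$ and $\p_tZ\in\HH^{3/2}$. As $F\in\HH^0$, Lemma~\ref{lem-kernel} gives $\Lambda^{-1}F=4\nu(\p_tZ-R_XF)\in\HH^{3/2}$. So $F\in\HH^{1/2}$, and the formula for $F$ in~\eqref{contour} shows that $\tau\in\HH^{3/2}$. From $i\tau\cdot(X_c'+Z')=0$ and (A) we get
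\[
|X_c'|=-\frac{i\tau\cdot Z'}{i\tau\cdot\tau_c}\in H^{3/2}.
\]
Hence $X_c'=|X_c'|\tau_c\in\HH^{3/2}$.

\paragraph{Step 2: non-orthogonality.}
Now that $X_c\in\HH^{5/2}$, identity~\eqref{principal} for $m=3/2$ and estimate~\eqref{high} are available. They do not use the positivity of $A$, and the new feedback only adds a finite-rank term to $J$.

Suppose that $\tau_s\cdot X_c'$ vanishes at some $\theta_0$. Then $A(\theta_0)\xi=0$ for a unit vector $\xi$. Given a small $\epsilon>0$, choose a real trigonometric polynomial $\chi$ with $\|\chi\|_0=1$ and $\|\chi A\xi\|_0\le\epsilon$. Put $\phi_k=\sqrt2\,\chi\cos(k\theta)\,\xi$. For large $k$, the frequencies of $\phi_k$ have modulus between $k/2$ and $2k$, and
\[
\|\phi_k\|_0=1,\qquad\|A\phi_k\|_0\le\sqrt2\,\epsilon,\qquad\phi_k\rightharpoonup0\ \text{ in }\HH^0.
\]
Let $W_k$ be the function of zero mean with $\Lambda W_k'=\phi_k$. Then $|W_k|_2=1$ and $W_k\to0$ in $\HH^1$. So there are real numbers $c_k\to0$ such that $Z_0=\epsilon W_k+c_kX_c$ satisfies $\mathcal D(Z_0)=0$. Let $Z$ be the solution with this initial value. Below, $k$ is large and $C$ is independent of $\epsilon$ and $k$.

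By~\eqref{decay}, $\sup_t|Z|_2+\|Z'\|_{\GG_{3/2}}\le C\epsilon$. While $X\in\mathcal U$, \eqref{mod} and~\eqref{high} give $\|\p_tZ\|_0\le C|Z|_{5/2}$, so the mean of $Z$ is also at most $C\epsilon$. Hence $\|Z\|_2\le C\epsilon$ and $X\in\mathcal U$ for all times. Since $\ell(Z)=-\frac12b(Z,Z)$, \eqref{mod} and~\eqref{high} now give $\|\p_tZ+LZ\|_{3/2}\le C\epsilon|Z|_{5/2}$.

Consider $y(t)=\langle\Lambda^{1/2}Z',\phi_k\rangle$. The location of the frequencies of $\phi_k$ gives
\[
|y|\le\frac2k|Z|_{5/2},\qquad y(0)\ge\frac\epsilon{\sqrt{2k}}-\frac{2|c_k|}k|X_c|_{5/2}\ge\frac\epsilon{2\sqrt k}.
\]
As $J$ is compact, $J^*\phi_k\to0$ in norm. So~\eqref{principal} and the bound on $A\phi_k$ give $|\dot y|\le C\epsilon|Z|_{5/2}$. Therefore
\[
\frac{\epsilon^2}{4k}\le y(0)^2\le2\int_0^\infty|y\dot y|\,\dd t\le\frac{C\epsilon}k\int_0^\infty|Z|_{5/2}^2\,\dd t\le\frac{C\epsilon^3}k,
\]
which is impossible for small $\epsilon$.\qed

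\end{document}
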